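\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umin}{u_{\min}}
\newcommand{\umax}{u_{\max}}

\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Infection Caps on Unknown Reciprocal Networks: the Planar SIR Barrier under Tightening Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The barrier of the planar SIR model marks the last moment at which an intervention can keep a homogeneously mixing population below a hard infection cap. We show that this barrier also protects a population with any number of groups and an unknown contact matrix. We assume reciprocal contacts, a common recovery rate, a known reproduction number, an outbreak that grows from a vanishingly small seed, and interventions that act equally on all groups and are tightened but not relaxed. We prove that a planar model driven by the measured total prevalence then never underestimates that prevalence. Applying the strongest intervention when the planar state reaches the boundary of its admissible set therefore maintains the cap on every such network. This gives a threshold on the removed fraction, and no larger threshold is safe for all networks. We also give exact conditions under which a cap is comfortable, viable or desperate for this class of networks.
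\end{abstract}

\begin{keyword}
Barrier, Infection Cap, Network SIR Model, Admissible Set, Model Uncertainty
\end{keyword}

\end{frontmatter}

\section{Introduction}

The simplest compartmental models, going back to \cite{KM1927}, let every individual meet every other at the same rate. Real populations are divided by age, place and activity, and the matrix of contact rates between their groups is usually known only in part. A guarantee computed from a small model is useful only if it survives this uncertainty.

Set-based methods provide such guarantees for \emph{hard} caps on the number of infected individuals. \cite{DeLara2016} found the viability kernel of the Ross-Macdonald model. \cite{Est2020} analysed that model with the theory of \emph{barriers} of \cite{DeDona2013}. They classified it by inequalities on its parameters, proposed to intervene maximally when the state reaches the barrier, and suggested other compartmental models as the next step. The admissible set of the planar SIR model is now known, see \cite{Est2021}, \cite{Angulo2021} and \cite{Avram2022}, and the least costly way of respecting the cap is studied in \cite{Miclo2022}.

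Results on the effect of heterogeneity mostly concern the final size of an outbreak, see \cite{Miller2008}, \cite{Andreasen2011}, the spectral bounds of \cite{Lemonnier2014}, and the bounds for partly known matrices of \cite{Bizzotto2026}. Transients are harder. The network SIR model is not monotone and its groups may peak several times, as discussed by \cite{Alutto2023}, who find invariants of motion when the matrix has rank one. Constrained controllers for networks are designed in \cite{Samadi2026} and \cite{Talaei2026} from a model of the network and the states of its groups. We are not aware of a published result that validates the planar barrier for a general contact matrix under a time-varying intervention.

We give such a result here. Let $S$ and $I$ be the susceptible and infected fractions of the whole population, and let $\beta(t)$ be the spectral radius of the transmission matrix. Our main inequality is
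\begin{equation}\label{eq_intro}
S(t)\geq \exp\Big(-\int_{-\infty}^t\beta(\tau)I(\tau)\,d\tau\Big).
\end{equation}
Under homogeneous mixing it is an identity. We prove it for reciprocal contacts and a common recovery rate $\gamma(t)$, for outbreaks that emerge from the disease-free state, and for interventions that change only $\beta$ and $\gamma$ and never increase the reproduction number $\beta/\gamma$. Under these assumptions we obtain the following.
\begin{itemize}
\item Inequality \eqref{eq_intro} holds for any number of groups and any timing and strength of the interventions. It yields a planar \emph{shadow} state, computed from $I$ and the input, whose prevalence bounds the true one (Theorem~\ref{thm_main}).
\item Intervening maximally when the shadow reaches the boundary of the planar admissible set maintains the cap on every reciprocal network (Theorem~\ref{thm_barrier}). The contact matrix need not be known.
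\item The resulting threshold on the removed fraction is the largest one that is safe for all networks, and the planar conditions for the comfortable, viable and desperate cases are exact for the whole class (Propositions~\ref{prop_threshold} and~\ref{prop_cases}).
\item The guarantee extends to small seeds on a fixed network, up to an error that vanishes with the seed. The comparison also covers delayed loads such as hospital occupancy (Propositions~\ref{prop_seed} and~\ref{prop_load}).
\end{itemize}

Section~\ref{sec_planar} recalls the planar sets, and Section~\ref{sec_network} contains the analysis of the network model. An example follows in Section~\ref{sec_example}. Section~\ref{sec_management} turns to the management of an epidemic, and Section~\ref{sec_conclusion} lists what remains open.

\section{Summary of Barriers for the Planar SIR Model}\label{sec_planar}

With time scaled by the transmission rate, the constrained planar model is
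\begin{equation}\label{eq_planar}
\dot S=-SI,\qquad \dot I=(S-u)I,\qquad I\leq\bar I,
\end{equation}
on $\{S>0,\ I>0,\ S+I\leq1\}$. The cap is $\bar I>0$. The input $u$ is the reciprocal of the reproduction number and takes values in $U\triangleq[\umin,\umax]$, where $0<\umin<1$ and $\umin<\umax$.

\begin{definition}
A state belongs to the \emph{admissible set} $\A$ if some measurable input with values in $U$ keeps $I\leq\bar I$ forever. It belongs to the \emph{maximal robust positively invariant set} $\M$ if every such input does.
\end{definition}

For $a>0$ let
\[
\Pi_a(S,I)\triangleq
\begin{cases}
I+S-a-a\ln(S/a)&\text{if } S\geq a,\\
I&\text{if } S<a,
\end{cases}
\]
and $P(a)\triangleq\Pi_a(1,0)$. Thus $P(a)=1-a+a\ln a$ for $a\leq 1$, and $P(a)=0$ for $a\geq1$. The following description is known, see \cite{Est2021} and \cite{Avram2022}. We recall its short proof.

\begin{prop}\label{prop_planar}
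$\A=\{\Pi_{\umax}\leq\bar I\}$ and $\M=\{\Pi_{\umin}\leq\bar I\}$.
\end{prop}
\begin{pf}
Along \eqref{eq_planar} we have
\begin{equation}\label{eq_Pidot}
\tfrac{d}{dt}\Pi_a=(\min\{S,a\}-u)\,I.
\end{equation}
If $u\geq a$, then $\Pi_a$ does not increase, and $I\leq\Pi_a$. If $u\leq a$, then neither $I$ nor $\Pi_a$ decreases while $S>a$. The state is then in $\{S\leq a\}$ after a finite time, and at the first such time $I$ is at least the initial value of $\Pi_a$. Take $a=\umax$ and $a=\umin$.
\end{pf}

The \emph{barrier} is the arc $\{\Pi_{\umax}=\bar I,\ S>\umax\}$. It is an integral curve for $\umax$ and meets the cap tangentially at $S=\umax$.

\section{Analysis of the Network SIR Model}\label{sec_network}

\subsection{Network SIR model}

The population consists of $N\geq1$ groups of relative sizes $\pi_j>0$, with $\sum_j\pi_j=1$. A \emph{reciprocal network} is an irreducible nonnegative $N\times N$ matrix $K$ of spectral radius one such that
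\begin{equation}\label{eq_recip}
\pi_jK_{jk}=\pi_kK_{kj}\qquad\text{for all } j,k.
\end{equation}
This says that both groups count the same number of contacts between them. The susceptible and infected fractions of group $j$ satisfy
\[
\dot s_j=-\beta s_j(Ki)_j,\qquad \tfrac{d}{dt}i_j=\beta s_j(Ki)_j-\gamma i_j .
\]
Distancing lowers $\beta(t)$ and isolation raises $\gamma(t)$. Taking $\int\beta\,dt$ as the new time and $u=\gamma/\beta$ as the input, we get
\begin{equation}\label{eq_network}
\dot s_j=-s_j(Ki)_j,\qquad \tfrac{d}{dt}i_j=s_j(Ki)_j-u\,i_j .
\end{equation}
For $N=1$ these are the dynamics of \eqref{eq_planar}.

\begin{definition}
An \emph{outbreak} is a solution of \eqref{eq_network} on $\mathbb{R}$ with positive components such that $(s,i)\to(\one,0)$ as $t\to-\infty$. An input is \emph{tightening} if it is nondecreasing and equals a constant $u_0\in\,]0,1[$ on some half-line $]-\infty,t_0[$.
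\end{definition}

Outbreaks are the limits of epidemics with small seeds, as the proof of Proposition~\ref{prop_seed} shows. For an outbreak we write
\[
z_j=1-s_j,\quad r_j=z_j-i_j,\quad q_j=\int_{-\infty}^t i_j,\quad \lambda_j=\frac{(Kq)_j}{q_j}.
\]
The integral is finite by Lemma~\ref{lem_growth}, and
\begin{equation}\label{eq_basic}
s_j=e^{-q_j\lambda_j},\qquad \dot r_j=u\,i_j .
\end{equation}
The averages of $s,i,r,q$ with weights $\pi_j$ are denoted by $S,I,R,Q$. We also put $f(x)\triangleq1-e^{-x}$, $\alpha\triangleq1-u_0$ and $x_+\triangleq\max\{x,0\}$.

\begin{definition}
The \emph{shadow} of an outbreak is the planar state $(\hat S,\hat I)\triangleq(e^{-Q},\,1-e^{-Q}-R)$.
\end{definition}

The shadow starts from $(1,0)$ and satisfies
\begin{equation}\label{eq_shadow}
\tfrac{d}{dt}\hat S=-\hat SI,\qquad \tfrac{d}{dt}\hat I=(\hat S-u)I .
\end{equation}
It can be computed from $I$ and $u$, and it moves in the direction of the planar vector field. Since $\hat I-I=S-\hat S$, inequality \eqref{eq_intro} says that $I\leq\hat I$.

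If $K\one=\one$, so that all groups have equally many contacts, this follows from Jensen's inequality. The difficulty lies in the other case, where groups with many contacts tend to be infected first. We will match each group, at each instant, with a planar outbreak that has the same growth rate. Reciprocity then gives an inequality for a sum over the groups (Lemma~\ref{lem_picone}), and each term of the sum can be estimated without reference to $K$ (Lemma~\ref{lem_storage}).

\begin{rem}
Reciprocity also arises for vector-borne diseases that confer immunity. Let $b_{jl}$ be the rate of bites on human group $j$ by a mosquito population of size $M_l$. In the usual approximation where infected mosquitoes are few and at quasi-steady state, the humans follow \eqref{eq_network} with $\pi_jK_{jk}$ proportional to $\sum_l b_{jl}b_{kl}/M_l$. The input $u$ is then proportional to the mosquito mortality, which is the fumigation input of \cite{Est2020}.
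\end{rem}

\subsection{Growth rates}

Let $\eta_j\triangleq s_j(Ki)_j/i_j$, so that $i_j$ grows at the rate $\eta_j-u$. Let $\bar\eta\triangleq\max_j\eta_j$ and
\[
\ell(t)\triangleq\int_{-\infty}^t\exp\Big(-\int_\tau^t(1-u)\Big)\,d\tau .
\]

\begin{lem}\label{lem_growth}
Consider an outbreak for a positive, locally bounded, measurable input that equals $u_0\in\,]0,1[$ before $t_0$. Then:
\begin{itemize}
\item[(a)] $i=e^{\alpha t}\phi+O(e^{2\alpha t})$ as $t\to-\infty$, for a positive vector $\phi$ with $K\phi=\phi$. In particular $\lambda_j\to1$.
\item[(b)] $\bar\eta$ is decreasing and $\bar\eta<1$.
\item[(c)] $q_j/i_j>\ell$ and $z_j<q_j$. Moreover, there is an $\varepsilon>0$ such that $q_j-z_j\geq\varepsilon q_j^2$ for $t\leq t_0$.
\end{itemize}
\end{lem}
\begin{pf}
(a) By \eqref{eq_recip}, $K$ is self-adjoint for $\langle x,y\rangle=\sum_j\pi_jx_jy_j$. Its eigenvalue $1$ is simple, with a positive unit eigenvector $\psi$. The quantity $a=\langle\psi,i\rangle$ is comparable to $\|i\|$, and for $t<t_0$
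\begin{equation}\label{eq_a}
(\min_j s_j-u_0)\,a\leq\dot a\leq\alpha a .
\end{equation}
So $i$, and with it $z$, decays exponentially as $t\to-\infty$. Using \eqref{eq_a} again, $e^{-\alpha t}a$ has a finite positive limit $a_0$. Hence $i$ and $z$ are $O(e^{\alpha t})$, and $\frac{d}{dt}i=(K-u_0)i+O(e^{2\alpha t})$. This gives $a=a_0e^{\alpha t}+O(e^{2\alpha t})$. If $\xi$ is the component of $i$ along an eigenvector with eigenvalue $\mu<1$, then $e^{-(\mu-u_0)t}\xi\to0$, and variation of constants from $-\infty$ gives $\xi=O(e^{2\alpha t})$.

(b) The input cancels from
\[
\dot\eta_j=-(Ki)_j\,\eta_j+\frac{s_j}{i_j}\sum_kK_{jk}i_k(\eta_k-\eta_j).
\]
Thus $\frac{d}{dt}\bar\eta\leq-\bar\eta\min_k(Ki)_k<0$ almost everywhere, while $\bar\eta\to1$ as $t\to-\infty$ by (a). It also follows that $1-\bar\eta$ is at least a positive multiple of $e^{\alpha t}$ for $t\leq t_0$.

(c) The first claim holds because $i_j$ grows at a rate below $1-u$. The other two follow from $q_j-z_j=\int_{-\infty}^t(1-\eta_j)i_j$ and the estimates above.
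\end{pf}

\subsection{Planar comparison curves}

In this subsection and the next, $u$ is a tightening input that is piecewise constant with finitely many jumps. Let $x_\infty$ be the positive root of $f(x)=u_0x$. The function $F(t,x)$ below is the prevalence, at time $t$, of the planar outbreak for this input whose cumulative prevalence at that time is $x$.

\begin{lem}\label{lem_field}
There is a continuous function $F\geq0$ on $\mathbb{R}\times\,]0,\infty[$ with the following properties.
\begin{itemize}
\item[(a)] $F(t,x)=(f(x)-u_0x)_+$ for $t\leq t_0$, and $F(t,x)=0$ for $x\geq x_\infty$.
\item[(b)] Away from the jump times and from $x=x_\infty$, $F$ is smooth, and for some function $m(t,x)\geq0$
\begin{equation}\label{eq_F}
F_t=-mF,\qquad F_x=e^{-x}-u+m .
\end{equation}
\item[(c)] For each $t$, the map $x\mapsto F(t,x)/x$ has a negative derivative on $]0,x_\infty[$ and maps this interval onto $]0,1/\ell(t)[$.
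\end{itemize}
\end{lem}
\begin{pf}
Let $x^0:\mathbb{R}\to\,]0,x_\infty[$ solve $\dot x=f(x)-u_0x$. For $b\in\mathbb{R}$ define $X(t,b)$ and $J(t,b)>0$ by
\[
X_t=J,\qquad J_t=(e^{-X}-u)J,
\]
with $X(t,b)=x^0(t+b)$ for $t\leq t_0$. Then
\begin{equation}\label{eq_J}
J=f(X)-\int_{-\infty}^t uJ\leq f(X)-u_0X,
\end{equation}
with equality for $t\leq t_0$.

Put $B=J_b-(e^{-X}-u)X_b$. Before $t_0$ we have $B=0$ and $X_b=J>0$. Differentiation shows that $B_t=0$ between jumps. At a jump of $u$ of size $\Delta>0$, $B$ jumps by $\Delta X_b$. Since $X_{bt}=(e^{-X}-u)X_b+B$, induction over the jumps gives $X_b>0$ and $B\geq0$ at all times. This is where we need $u$ to be nondecreasing.

By \eqref{eq_J}, $X<x_\infty$ and $0<X_t\leq X$. Hence $X(t,b)$ tends to $0$ as $b\to-\infty$ and to $x_\infty$ as $b\to\infty$. We may therefore define $F$ for $x<x_\infty$ by $F(t,X(t,b))=J(t,b)$, and extend it by zero. It is continuous by \eqref{eq_J}, and (a) holds.

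The chain rule gives \eqref{eq_F} with $m=B/X_b$ for $x<x_\infty$. For $x>x_\infty$ we take $m=u-e^{-x}$, which is positive because $f'(x_\infty)<u_0$.

For (c), the time derivative of $J_b/J$ is $-e^{-X}X_b<0$. So $X_b=\int_{-\infty}^t(J_b/J)J>(J_b/J)X$, which says that $(J/X)_b<0$. By \eqref{eq_J}, $J/X\to0$ as $b\to\infty$. Finally,
\[
\frac XJ=\int_{-\infty}^t\exp\Big(-\int_\tau^t(e^{-X}-u)\Big)\,d\tau
\]
decreases to $\ell(t)$ as $b\to-\infty$, by dominated convergence.
\end{pf}

Now fix an outbreak on a reciprocal network. By Lemmas~\ref{lem_growth}(c) and~\ref{lem_field}(c), the relations
\begin{equation}\label{eq_c}
\frac{F(t,y_j)}{y_j}=\frac{i_j}{q_j},\qquad c_j\triangleq\frac{q_j}{y_j}
\end{equation}
define unique positive functions $y_j(t)$ and $c_j(t)$. They are continuous, and smooth between jump times. At time $t$, the pair $(q_j,i_j)$ is that of a planar outbreak multiplied by $c_j$.

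For $t\leq t_0$ we have $r_j=u_0q_j$, so \eqref{eq_c} reads $f(y_j)/y_j=z_j/q_j$. Since $1-f(y)/y\leq y/2$, Lemma~\ref{lem_growth}(c) gives
\begin{equation}\label{eq_cbound}
c_j(t)\leq1/(2\varepsilon)\qquad\text{for } t\leq t_0 .
\end{equation}
The next computation is a discrete form of the classical Picone identity.

\begin{lem}\label{lem_picone}
The function $\E\triangleq-\sum_j\pi_jc_j^2\dot\lambda_j$ is nonnegative. It vanishes only when $i_j/q_j$ is the same for all groups.
\end{lem}
\begin{pf}
Let $\rho_j=i_j/q_j$. We have $q_j^2\dot\lambda_j=\sum_kK_{jk}q_jq_k(\rho_k-\rho_j)$. Symmetrising with \eqref{eq_recip} gives
\[
\E=\frac12\sum_{j,k}\pi_jK_{jk}q_jq_k\,(y_j^{-2}-y_k^{-2})(\rho_j-\rho_k).
\]
By Lemma~\ref{lem_field}(c), $y_j^{-2}$ is a strictly increasing function of $\rho_j$, and this function is the same for all $j$. So every term is nonnegative. The last claim follows from irreducibility.
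\end{pf}

\subsection{Estimates for a single group}

For $q>0$ and $\mu,\lambda>0$ let
\[
w(q,\mu)\triangleq q\mu-\ln\mu,\qquad
V(q,\lambda)\triangleq\int_1^\lambda\frac{q^2}{w(q,\mu)^2}\,d\mu .
\]

\begin{lem}\label{lem_V}
Suppose $f(q\lambda)<q$. Then $w(q,\mu)>0$ for all $\mu$ between $1$ and $\lambda$, and for every $x>0$
\begin{equation}\label{eq_V}
1-e^{x-q\lambda}+x-q\leq x\,V(q,\lambda).
\end{equation}
\end{lem}
\begin{pf}
Let $h(\sigma)=1+\sigma-(1-q)e^\sigma$, so that $h(0)=h'(0)=q$ and $h=h'+\sigma$. On the interval where $h'>0$, the function $h$ increases from $-\infty$ to $-\ln(1-q)$ if $q<1$, and to $\infty$ otherwise. Hence $q\lambda=h(\tau)$ for some $\tau$ in this interval. By convexity of the exponential,
\[
e^{x-q\lambda}\geq e^{-\tau}(1+x-q\lambda+\tau)=xe^{-\tau}+1-q .
\]
It therefore suffices to show that $V\geq1-e^{-\tau}$.

Substitute $q\mu=h(\sigma)$, with $\sigma$ between $0$ and $\tau$. As $h(\sigma)\leq qe^\sigma$, we get $w\geq h-\sigma=h'>0$, and $V=\int_0^\tau qh'w^{-2}\,d\sigma$.

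Suppose $\tau\leq0$. For $\sigma\leq0$ we have $h'\geq qe^\sigma$, so $qh'w^{-2}\leq q/h'\leq e^{-\sigma}$. Integration gives $V\geq1-e^{-\tau}$.

Suppose $\tau>0$, so that $\lambda>1$. The convex function $w(q,\cdot)$ lies below its chord on $[1,\lambda]$, and $w(q,1)=q$. Replacing it by the chord gives $V\geq q(\lambda-1)/w(q,\lambda)$. From $q\lambda=h(\tau)$ we obtain
\[
\frac{q(\lambda-1)}{1-e^{-\tau}}-w(q,\lambda)=\ln\lambda-1+\frac{\tau}{e^\tau-1},
\]
and it remains to show that the right-hand side is nonnegative. Since $h'(\tau)>0$ and $\tau\leq e^\tau-1$,
\[
\lambda=e^\tau\frac{h'(\tau)+\tau}{h'(\tau)+e^\tau-1}\geq\frac{\tau}{1-e^{-\tau}} .
\]
The function $p(\xi)=\tau e^{-\tau\xi}/(1-e^{-\tau})$ is a probability density on $[0,1]$, so Jensen's inequality gives
\[
\ln\frac{\tau}{1-e^{-\tau}}-1+\frac{\tau}{e^\tau-1}=\int_0^1p\ln p\geq0 .
\]
\end{pf}

The next lemma is the central step. Its proof uses one storage function, in the sense of \cite{Willems1972}, for each level of $c_j$. Splitting a monotone weight into its levels is a familiar device in connection with the multipliers of \cite{Zames1968}.

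\begin{lem}\label{lem_storage}
For every group $j$ and every time $T$,
\[
\liminf_{t_1\to-\infty}\int_{t_1}^Tc_j^2\,\dot\lambda_j\,dt\geq V(q_j(T),\lambda_j(T)).
\]
\end{lem}
\begin{pf}
We drop the index $j$ except in $c_j$.

\emph{Step 1: comparison values.} For a constant $c>0$ let
\[
z^c=r+cF(t,q/c),\qquad \lambda^c=-\frac{\ln(1-z^c)}{q},
\]
with $\lambda^c=\infty$ if $z^c\geq1$. Then $\lambda^c$ is continuous with values in $]0,\infty]$. We have $z-z^c=i-cF(t,q/c)$. By \eqref{eq_basic}, \eqref{eq_c} and Lemma~\ref{lem_field}, both $z-z^c$ and $\lambda-\lambda^c$ have the sign of $c_j-c$.

Exclude the jump times, and the time at which $q=cx_\infty$ if there is one. At all other times \eqref{eq_F} and $\dot r=ui$ give
\[
\dot z^c=e^{-q/c}\,i+m\,(z-z^c).
\]
Hence, wherever $\lambda^c$ is finite,
\begin{equation}\label{eq_drift}
q\dot\lambda^c=D_c(q,\lambda^c)\,i+m\,e^{q\lambda^c}(z-z^c),
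\end{equation}
where $D_c(q,\mu)\triangleq e^{q\mu-q/c}-\mu$. The input enters only through $m\geq0$.

\emph{Step 2: the levels of $V$.} Let $\chi\{\cdot\}$ denote an indicator. For $\mu\in\,]0,\infty]$ put
\[
V_c(q,\mu)=\int_1^\mu\chi\{D_c(q,\mu')<0\}\,d\mu' .
\]
The function $D_c(q,\cdot)$ is strictly convex, so it has at most two zeros. It is positive for large arguments, locally uniformly in $q$. Thus $V_c$ is finite and continuous, and constant in $\mu$ near $\infty$. It is nondecreasing and $1$-Lipschitz in $\mu$. Moreover,
\[
D_c(q,\mu)<0\iff \mu-\frac{\ln\mu}{q}<\frac1c\iff c\,w(q,\mu)<q .
\]
By the middle form, the indicator is nonincreasing in $q$ when $\mu>1$ and nondecreasing in $q$ when $\mu<1$. So $V_c$ is nonincreasing in $q$. By the last form, Lemma~\ref{lem_V} and Tonelli's theorem,
\begin{equation}\label{eq_layers}
\int_0^\infty2c\,V_c(q,\lambda)\,dc=V(q,\lambda)
\end{equation}
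whenever $f(q\lambda)<q$. This condition holds along the outbreak because $z<q$.

\emph{Step 3: a storage function for each level.} Let
\[
\Sigma_c=(\lambda-\lambda^c)_++V_c(q,\lambda^c).
\]
Since $V_c$ is nondecreasing and $1$-Lipschitz in its second argument, $\Sigma_c\geq V_c(q,\lambda)$. We claim that for almost every $c$ and all $t_1<T$,
\begin{equation}\label{eq_diss}
\Sigma_c(T)-\Sigma_c(t_1)\leq\int_{t_1}^T\chi\{c<c_j\}\,\dot\lambda\,dt .
\end{equation}
By Sard's theorem, for almost every $c$ the set $\{t:c_j(t)=c\}$ is countable. A continuous function whose upper right Dini derivative is nonpositive outside a countable set is nonincreasing. It is thus enough to check \eqref{eq_diss} in differential form at a time $t$ with $c_j(t)\neq c$ that was not excluded in Step~1. As $q$ increases and $V_c$ is nonincreasing in $q$, we may freeze the first argument of $V_c$ at $q(t)$.

Suppose $c<c_j(t)$. Near $t$ we have $\Sigma_c-\lambda=V_c(q,\lambda^c)-\lambda^c$, a nonincreasing Lipschitz function of $\lambda^c$. If $\dot\lambda^c\geq0$, its Dini derivative is therefore nonpositive. If $\dot\lambda^c<0$, then $D_c(q,\lambda^c)<0$ by \eqref{eq_drift}, and the function is locally constant in $\lambda^c$.

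Suppose $c>c_j(t)$. Near $t$ we have $\Sigma_c=V_c(q,\lambda^c)$, a nondecreasing Lipschitz function of $\lambda^c$. If $\dot\lambda^c\leq0$, its Dini derivative is nonpositive. If $\dot\lambda^c>0$, then $D_c(q,\lambda^c)>0$ by \eqref{eq_drift}, and the function is locally constant in $\lambda^c$. It is also locally constant if $\lambda^c=\infty$. This proves \eqref{eq_diss}.

\emph{Step 4: integration over the levels.} Multiply \eqref{eq_diss} by $2c$ and integrate in $c$. By \eqref{eq_layers},
\[
\int_{t_1}^Tc_j^2\dot\lambda\,dt\geq V(q(T),\lambda(T))-\int_0^\infty\! 2c\,\Sigma_c(t_1)_+\,dc .
\]
We show that the last integral tends to zero as $t_1\to-\infty$. Before $t_0$ we have $z^c=\max\{u_0q,\,cf(q/c)\}\leq q$. As $q\to0$, it follows that $\lambda^c\to1$ for each $c$, and that for all $c$
\[
0<\lambda^c\leq\bar\lambda\triangleq-\frac{\ln(1-q)}q=1+\frac q2+O(q^2).
\]
Also $\lambda\to1$. So $\Sigma_c(t_1)$ is bounded uniformly in $c$ and tends to zero for each $c$.

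It remains to control large $c$. Let $c>\max\{4,1/(2\varepsilon)\}$. Then $\lambda<\lambda^c$ by \eqref{eq_cbound}. For small $q$ and $\mu\in[1,\bar\lambda]$ we have $w(q,\mu)\geq q-\ln\bar\lambda\geq q/4$, so $D_c(q,\mu)>0$. Thus $\Sigma_c(t_1)\leq0$ for all such $c$ once $t_1$ is sufficiently negative. Dominated convergence on the remaining bounded range of $c$ finishes the proof.
\end{pf}

\subsection{Characterisation of safe interventions}

\begin{thm}\label{thm_main}
For every reciprocal network, every tightening input and every outbreak,
\[
S(t)\geq\hat S(t)\quad\text{and}\quad I(t)\leq\hat I(t)\qquad\text{for all } t .
\]
Both inequalities are strict unless $K\one=\one$.
\end{thm}
\begin{pf}
First let $u$ be piecewise constant with finitely many jumps. At any time $T$, Lemmas~\ref{lem_picone} and~\ref{lem_storage} give
\[
\sum_j\pi_jV(q_j,\lambda_j)\leq-\int_{-\infty}^T\E\,dt .
\]
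Apply \eqref{eq_V} to each group with $x=Q(T)$, and take the average. The terms $x-q_j$ average to zero and $e^{-q_j\lambda_j}=s_j$. Since $\E\geq0$, we get
\begin{equation}\label{eq_quant}
e^{Q(T)}S(T)\geq1+Q(T)\int_{-\infty}^{\min\{T,t_0\}}\E\,dt .
\end{equation}
A general tightening input is the limit in $L^1([t_0,T])$ of such piecewise constant inputs that equal $u_0$ before $t_0$. The solutions that agree with the given outbreak up to $t_0$ converge uniformly on $[t_0,T]$, and the integral in \eqref{eq_quant} is the same for all of them. So \eqref{eq_quant} holds in general, and $\hat I-I=S-\hat S\geq0$.

If equality holds at some time, then $\E=0$ on a half-line before $t_0$. There, by Lemma~\ref{lem_picone}, all $q_j$ grow at the same rate, so $q$ is a multiple of $\phi$ and $\lambda_j=1$. The common growth rate is $f(q_j)/q_j-u_0$, which forces all $q_j$ to be equal. Hence $K\one=\one$.
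\end{pf}

\begin{thm}\label{thm_barrier}
Let $P(\umax)<\bar I$. Consider an outbreak on any reciprocal network, under a tightening input with values in $U$. Suppose that $u=\umax$ from the first time, if any, at which
\[
\Pi_{\umax}(\hat S,\hat I)=\bar I .
\]
Then $I(t)\leq\bar I$ for all $t$.
\end{thm}
\begin{pf}
By \eqref{eq_shadow}, the computation that gave \eqref{eq_Pidot} also gives
\begin{equation}\label{eq_Pishadow}
\tfrac{d}{dt}\Pi_a(\hat S,\hat I)=(\min\{\hat S,a\}-u)\,I .
\end{equation}
For $a=\umax$, this function starts at $P(\umax)<\bar I$ and cannot increase once it has reached $\bar I$. By Theorem~\ref{thm_main}, $I\leq\hat I\leq\Pi_{\umax}(\hat S,\hat I)\leq\bar I$.
\end{pf}

While $\hat S\geq\umax$, the quantity to be monitored has the simple form
\begin{equation}\label{eq_budget}
\Pi_{\umax}(\hat S,\hat I)=P(\umax)+\int_{-\infty}^t\Big(\frac{\umax}u-1\Big)\,dR .
\end{equation}
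For $\theta>0$, the \emph{threshold rule} uses $\umin$ while $R<\theta$ and $\umax$ afterwards.

\begin{prop}\label{prop_threshold}
Let $P(\umax)<\bar I<P(\umin)$. Let $R^*$ be the least $R>0$ with
\[
\Pi_{\umax}\big(e^{-R/\umin},\,1-R-e^{-R/\umin}\big)=\bar I .
\]
The threshold rule maintains the cap for all outbreaks on all reciprocal networks if and only if $\theta\leq R^*$. Moreover,
\begin{equation}\label{eq_Rstar}
R^*=\frac{\umin\,(\bar I-P(\umax))}{\umax-\umin}
\end{equation}
whenever the right-hand side is at most $\umin\ln(1/\umax)$.
\end{prop}
\begin{pf}
Before the switch $Q=R/\umin$, so on every network the shadow lies on the displayed planar orbit. Along this orbit, by \eqref{eq_Pidot}, $\Pi_{\umax}$ increases strictly from $P(\umax)$ to $P(\umin)$, which it reaches at $S=\umin$. So $R^*$ exists, and Theorem~\ref{thm_barrier} applies if $\theta\leq R^*$. If $\theta>R^*$, the outbreak with $N=1$ leaves $\A$. Formula \eqref{eq_Rstar} follows from \eqref{eq_budget}.
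\end{pf}

We now adapt the cases of \cite{DeLara2016} and \cite{Est2020} to an unknown network.

\begin{definition}
With inputs restricted to $U$, the cap $\bar I$ is
\begin{itemize}
\item \emph{comfortable} if every outbreak on every reciprocal network respects it under every tightening input;
\item \emph{viable} if a single rule, using only the past of $I$, produces tightening inputs that maintain it for all outbreaks on all reciprocal networks;
\item \emph{desperate} if on some reciprocal network every outbreak violates it, whether or not the input is tightening.
\end{itemize}
\end{definition}

\begin{prop}\label{prop_cases}
The cap is
\begin{itemize}
\item comfortable $\Leftrightarrow\bar I\geq P(\umin)$,
\item viable $\Leftrightarrow\bar I\geq P(\umax)$,
\item desperate $\Leftrightarrow\bar I<P(\umax)$.
\end{itemize}
\end{prop}
\begin{pf}
Theorem~\ref{thm_main} and \eqref{eq_Pishadow} give $I\leq\Pi_{\umin}(\hat S,\hat I)\leq P(\umin)$ for every tightening input. This bound is attained for $N=1$ and $u\equiv\umin$.

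If $\bar I>P(\umax)$, then Theorem~\ref{thm_barrier} provides a rule. If $\bar I=P(\umax)$, then $\umax<1$, and the input $u\equiv\umax$ works by Theorem~\ref{thm_main} and \eqref{eq_Pishadow}.

If $\bar I<P(\umax)$, then every outbreak with $N=1$ lies outside $\A$ at early times, so the cap is desperate. A cap cannot be both viable and desperate.
\end{pf}

An actual epidemic starts from a small seed, which may be placed in any of the groups.

\begin{prop}\label{prop_seed}
Let $P(\umax)<\bar I<P(\umin)$ and fix a reciprocal network. Start from $(s,i)=(\one-i^0,i^0)$, with $i^0\geq0$ and $i^0\neq0$, and use the threshold rule with $\theta=R^*$. Then $\sup_tI\leq\bar I+o(1)$ as $i^0\to0$. If $K\one\neq\one$, then $\sup_tI\leq\bar I$ for all sufficiently small $i^0$.
\end{prop}
\begin{pf}
It suffices to prove the claims along a subsequence of any sequence of seeds tending to zero. Let $u_0=\umin$ and fix $0<\delta<\min\{R^*,\alpha/2\}$. While $\max_jz_j\leq\delta$, the input is $\umin$ and \eqref{eq_a} gives $\dot a\geq\alpha a/2$. So $\max_jz_j$ reaches $\delta$, and we shift time so that this happens at $t=0$. The starting times tend to $-\infty$ because $(\one,0)$ is an equilibrium. For $t\leq0$ we have
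\begin{equation}\label{eq_early}
\|i(t)\|+\|z(t)\|\leq Ce^{\alpha t/2},
\end{equation}
with $C$ independent of the seed.

Pass to a subsequence along which the states at time $0$ converge. The solution through the limiting state satisfies \eqref{eq_early} and has $\max_jz_j(0)=\delta$. Thus $i\neq0$ at all times, and $i>0$ by irreducibility. Continued with the threshold rule, it is an outbreak. Its $R$ increases strictly, so the switching times converge, possibly to $\infty$, and the solutions converge uniformly on compact intervals. For the limit, $I\leq\hat I\leq\bar I$, and the first inequality is strict if $K\one\neq\one$. Early times are covered by \eqref{eq_early}.

For late times, note that the limit has $q\leq r/\umin$. So $q$ has a finite limit $q^\infty$, and $i\to0$. Let $v=Kq^\infty$ and let $u^\infty$ be the final input. Then
\[
s_j(\infty)v_j=v_je^{-v_j}<f(v_j)=r_j(\infty)\leq u^\infty q^\infty_j .
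\]
Let $d=\bar Iq^\infty/\langle\one,q^\infty\rangle$. At a sufficiently large time $T$ we have $s_j(Kd)_j<u\,d_j$ and $i_j<d_j$ for all $j$. The same is then true far enough along the subsequence. Afterwards $s$ does not increase and $u$ does not decrease, so $d$ is a supersolution of the linear cooperative equation for $i$. Hence $i\leq d$ and $I\leq\bar I$ for $t\geq T$.
\end{pf}

\begin{rem}
Reciprocity cannot be dropped. Take two groups of equal size, a constant input $u=1-\alpha$, and
\[
K=\begin{pmatrix}1-\delta&\delta^2\\(1-\delta)/\delta&\delta\end{pmatrix},
\]
which has rank one and spectral radius one. Then $v=(Kq)_2$ satisfies $\dot v=(1-\delta)f(\delta v)/\delta+\delta f(v)-uv$. With $v(0)=1$, it tends to $e^{\alpha t}$ as $\delta\to0$. In this limit $i_2(0)\geq e^{-1}(f(1)-f(e^{-\alpha}))$, which is of order $\alpha$ for small $\alpha$. But $\hat I\leq P(u)$, which is of order $\alpha^2$.
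\end{rem}

\section{Numerical Example}\label{sec_example}

Suppose the reproduction number is $2.5$ without measures and $1.25$ under the strongest measures, so that $U=[0.4,0.8]$. Then $P(\umin)\approx0.2335$ and $P(\umax)\approx0.0215$. The cap $\bar I=0.05$ is viable but not comfortable, and \eqref{eq_Rstar} gives $R^*\approx0.0285$. Imposing the strongest measures by the time $2.85\%$ of the population has been removed keeps the prevalence at or below $5\%$, on every reciprocal network and through all later waves.

Now suppose that milder measures, with $u=0.6$, are introduced at $R=0.01$. By \eqref{eq_budget} the shadow reaches the barrier when $0.01+(R-0.01)/3\approx0.0285$. The strongest measures can then wait until $R\approx0.0655$, where $\hat S\approx0.889$.

\section{Management of Epidemics with the Shadow State}\label{sec_management}

In the original time variable, the shadow is computed from $Q=\int\beta I\,dt$ and $R=\int\gamma I\,dt$. Given a cap $\bar I>P(\umax)$, an outbreak can be managed as follows.
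\begin{itemize}
\item If the shadow is in $\M$, keep the current measures. No further tightening will be needed.
\item If $\Pi_{\umax}(\hat S,\hat I)<\bar I$, keep the current measures or tighten them.
\item If $\Pi_{\umax}(\hat S,\hat I)=\bar I$, apply $\umax$ and hold it.
\end{itemize}
These rules do not lift any measures. With group-level data there is a safe way to do so. Once $\bar\eta\leq\umax$, this remains true under any input, by Lemma~\ref{lem_growth}(b). From then on the nonincreasing input $u=\max\{\umin,\bar\eta\}$ keeps every $i_j$ from rising. Each $\eta_j$ is the ratio of incidence to prevalence in \eqref{eq_network}, so $K$ is again not needed.

A cap often concerns a delayed load such as hospital occupancy. We return to the original time, take $\gamma$ constant, and model the load by
\[
H(t)=\int_{-\infty}^\infty g(t-\tau)\,dR(\tau).
\]
Here $g\geq0$ is bounded and \emph{unimodal}: for some $a$, it is nondecreasing on $]-\infty,a]$ and nonincreasing on $[a,\infty[$.

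\begin{prop}\label{prop_load}
Let $u=\kappa(R)$, where $\kappa$ is a positive nondecreasing step function that is less than one near zero. For every outbreak on a reciprocal network, the peak prevalence, the final size and the peak of $H$ are at most those of the planar outbreak under the same feedback.
\end{prop}
\begin{pf}
The input is tightening, and $\hat I=G(R)$ with $G(R)=1-R-\exp(-\int_0^R1/\kappa)$. By Theorem~\ref{thm_main}, $0<\dot R=\gamma I\leq\gamma G(R)$. The removed fraction $R_1$ of the planar outbreak solves $\dot R_1=\gamma G(R_1)$, and increases from $0$ to the first positive zero of $G$. Hence $R=R_1\circ\vartheta$ for a function $\vartheta$ with $0<\dot\vartheta\leq1$. This gives the first two claims.

For the third, fix $t$ and put $t'=\vartheta(t-a)+a$. The number $t'-\vartheta(\tau)-a=\vartheta(t-a)-\vartheta(\tau)$ lies between $0$ and $t-\tau-a$. So $g(t-\tau)\leq g(t'-\vartheta(\tau))$. Integrating against $dR(\tau)$ bounds $H(t)$ by the planar load at time $t'$.
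\end{pf}

\section{Conclusion}\label{sec_conclusion}

For SIR outbreaks under uniform tightening interventions, we showed that the planar barrier is safe on every reciprocal network when it is applied to the shadow state. The resulting threshold and classification need no knowledge of the contact matrix beyond the reproduction number, and they are exact for this class of networks.

Three limitations remain. We do not know whether Theorem~\ref{thm_main} holds for inputs that are relaxed, so we have not validated the planar policy that holds the prevalence at the cap after the barrier ends. Our proof does not cover latent periods or explicit mosquito dynamics. Finally, the size of seed allowed in Proposition~\ref{prop_seed} depends on the network.

\end{document}
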